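# Network Communication with Energy Exchange: Cuts, Tours and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the energy that carries a symbol can be collected and spent again by its recipient, a fixed stock of energy can sustain communication indefinitely. Popovski and Simeone studied this possibility for two nodes. This paper considers a network of noiseless two-way on-off links that shares $U$ conserved, indistinguishable energy units. Each node observes only its own links, and every terminal must decode all messages.

The capacity region is determined to first order when energy is scarce, the links are long and the network is sparse, with an explicit error term. It obeys a new kind of max-flow min-cut theorem. The units follow closed walks, and a unit that returns across a cut conveys the logarithm of the time for which it has been away, up to a cap.

For a single source, scarce energy and a sparse network with arbitrary delays, the capacity lies asymptotically between two values. They are set by the shortest travelling salesman tour and by its Held–Karp relaxation, and both are attained. Finally, the single-source capacity is NP-hard to approximate within some constant factor, even with one energy unit, unit delays and degrees at most five.

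## I. Introduction

A symbol is carried by something physical, such as a pulse or a particle, and the recipient may be able to use this carrier again. In the model of Popovski and Simeone [1], two nodes share a fixed number of energy units, and sending a "1" hands one unit to the other node. A code must then move both information and the means of sending it. The natural question for a network is how much communication a given stock of reusable energy can support, and how that energy should circulate.

With unlimited energy, the multicast capacity is the minimum cut [3]. To see what changes, consider a ring of $N$ nodes with one energy unit. The source can hold the unit for up to $\epsilon N$ time slots and then send it around the ring. Every node learns about $\log N$ bits from its arrival time. However, a relay that wants to replace these bits by new ones must itself hold the unit for a long time, and the rest of the network is silent meanwhile.

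Thus forwarding is cheap and recoding is expensive. The links cannot be treated as independent bit pipes, and the value of a cut depends on when energy crosses it as well as on how often.

### A. Contributions and Related Work

Let $L$ be the delay of the shortest tour of the terminals, and let $T=\lceil L/U\rceil$. Let $D$ be the sum of the link delays and $d$ the smallest of them. We prove three results.

1. **A capacity theorem (Theorem 5).** The capacity region is characterized within a factor $1+O(\eta)$, where $\eta$ is of order $\log\big((D/L)\log D\big)/\log\min\{d,T\}$ and is assumed small. This requires scarce energy (large $T$), long links (large $d$) and sparsity (moderate $D/L$). The topology is otherwise arbitrary.

2. **A travelling salesman law (Corollary 6 and Proposition 7).** Suppose that there is one source, that $T\to\infty$, and that $D/L=T^{o(1)}$. For any delays, the capacity lies asymptotically between $(U/L)\log T$ and $(U/L_{\rm HK})\log T$, where $L_{\rm HK}\ge 2L/3$ is the Held–Karp bound. Each end is attained on networks where the two differ.

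3. **Hardness (Theorem 8).** The single-source capacity is NP-hard to approximate within some constant factor. So, unless P = NP, no efficiently computable cut formula holds for all networks, even to first order.

Inner and outer bounds for two nodes were given in [1], and were extended to noise, losses and replenishment in [2]. A multi-hop channel with a harvesting relay was studied in [4]. Joint routing of energy and data was studied in [5], where the two travel on separate channels. Communication through the timing of identical tokens was studied for a single link in [6], [7].

Our achievability proof reduces the problem to a deterministic network and then applies the coding theorem of [8], [9]. Agarwal and Charikar [10] related the gain of ordinary network coding to the integrality gap of a Steiner tree relaxation. Corollary 6 gives a counterpart for tours.

*Notation:* Logarithms are to base two, and $\mathrm e$ is Euler's number. We write $[m,n]=\{m,\dots,n\}$. The entropy of $X$ is $H(X)$, and $H(q)$ is the binary entropy function. For a set $S$ of nodes, $S^c$ is its complement and $\delta S$ is the set of links between $S$ and $S^c$.

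## II. System Model

The network is a connected undirected graph in which link $e$ has an integer delay $d_e\ge1$. There are $U$ indistinguishable energy units. In each slot, a node sends "0" or "1" on each of its links. Each "1" consumes one of the units held by the node. A symbol sent on $e$ in slot $i$ is received without error at the start of slot $i+d_e$, and a unit received with it can be used from that slot on. Two nodes joined by a link of unit delay give the channel of [1].

The initial placement of the units is known. It does not affect the rates, since the units can be rearranged in bounded time.

At least two of the nodes are *terminals*. Terminal $v$ has a message $M_v$ of rate $R_v\ge0$, and the messages are independent and uniform. The symbols sent by a node are functions of its own message, if any, and of the symbols it has received. After $n$ slots, every terminal estimates all messages.

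The capacity region $\mathcal C(U)$ is the closure of the set of rate tuples for which the error probability can be made to vanish as $n\to\infty$. If only one terminal, the *source*, has a message, we write $C$ for its largest rate. A *cut* is a set $S$ such that both $S$ and $S^c$ contain a terminal. We write $R(S)=\sum_{v\in S}R_v$.

Let $L$ be the least total delay of a closed walk through all terminals. Let $D=\sum_e d_e$ and $d=\min_e d_e$, and note that $L\le2D$. We assume throughout that $U\le L/2$, and define

$$
T=\Big\lceil \frac LU\Big\rceil,\qquad B=\Big\lceil 64\,\frac DL\log(2D)\Big\rceil,\qquad \eta=\frac{\log B}{\log\min\{d,T\}}, \tag{1}
$$

with $\eta=\infty$ if $d=1$. These definitions imply

$$
U\le D,\qquad 2\le T\le 2D,\qquad B\ge32\log(2D)\ge32,\qquad 1/B\le\eta/160. \tag{2}
$$

We also use the linear program

$$
L_{\rm HK}=\min\Big\{\sum_e d_ex_e:\ x\ge0,\ \sum_{e\in\delta S}x_e\ge2\ \text{ for every cut }S\Big\}. \tag{3}
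$$

Its value is the Held–Karp bound [11] for the terminals under the shortest-path metric [12]. It satisfies $L_{\rm HK}\le L\le\frac32L_{\rm HK}$ [13], [14].

## III. Achievable Rates

We begin with a strategy in which relays only forward, and then let them add information.

### A. A Single Tour

**Proposition 1.** *With a single source, $C\ge(\log J)/(T+J)$ for every integer $J\ge1$.*

*Proof.* A shortest closed walk through the terminals uses each link at most twice. The links used once form a graph with even degrees, which has a balanced orientation. Orient the two copies of each remaining link of the walk in opposite directions. An Euler circuit then gives a tour of delay $L$ that uses no link twice in the same direction.

Every node copies what it receives on a link of the tour to the next link, except at the starting point, where the source transmits. The source uses frames of $T+J$ slots and sends one "1" in one of the first $J$ slots of each frame. Since $U(T+J)\ge L+J$, each unit is back in time to be used $U$ frames later. Every terminal sees a delayed copy of the transmitted sequence. ∎

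This extends the pulse-position strategy of [1]. With $J=\lceil T/\log T\rceil$, its rate is $(1-o(1))(U/L)\log T$ as $T\to\infty$.

### B. Circuits and Excursions

A *circuit* $W$ is a periodic trajectory of one unit, that is, a closed walk with a nonnegative integer waiting time at each visit to a node. Its period is $|W|$ slots. A traversal of a link is called a *hop*.

An *excursion into $S$* starts when the unit departs from a node of $S^c$ toward $S$. It ends when the unit next arrives at a node of $S^c$. We denote its duration by $\ell$.

A *plan* $\pi$ is a finite family of circuits with weights $\pi_W\ge0$ such that $\sum_W\pi_W\le U$. The weight $\pi_W$ is the mean number of units that follow $W$. The value of a cut under the plan is

$$
\Psi_S(\pi)=\sum_W\frac{\pi_W}{|W|}\sum_{\substack{\text{excursions into }S\\ \text{in one period of }W}}\log\min\{\ell,T\}. \tag{4}
$$

Every excursion has $\ell\ge d$, and hence

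$$
\log B\le\eta\log\min\{\ell,T\}. \tag{5}
$$

**Proposition 2.** *Let $\eta\le1/25$, and let $\pi$ be a plan. Then $\mathcal C(U)$ contains every rate tuple such that*

$$
R(S)\le(1-11\eta)\min\{\Psi_S(\pi),\,B/T\}\qquad\text{for all cuts }S. \tag{6}
$$

In the strategy behind (6), nodes encode information by delaying the units that pass through them. The permitted delays are arranged like the marks on a ruler, with many short ones and few long ones. They add little to the total time. Yet, up to the cap $T$, every excursion contains one that is nearly as long as the excursion on a logarithmic scale. A single arrangement therefore serves all cuts.

The main difficulty is that units carry no labels, so that a node must recognize them from their timing alone. We first rebuild the plan so that few units compete for any link, while nearly preserving every cut value up to the level $B/T$. The proof is in Appendix A.

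## IV. Outer Bounds

The first bound applies the cut-set argument to the average flow of energy. It holds for all delays, and is proved in Appendix B.

**Proposition 3.** *With a single source,*

$$
C\le\frac{U}{L_{\rm HK}}\log\frac{2\mathrm eD}{U}. \tag{7}
$$

*With any number of sources, the sum-rate is at most twice the right-hand side.*

Since $L_{\rm HK}\ge2L/3$ and $UT\le3L/2$, it follows that every tuple in $\mathcal C(U)$ satisfies

$$
\sum_vR_v\le\frac{9\log(2\mathrm eD)}{2T}\le\frac B{2T}. \tag{8}
$$

The bound (7) credits every crossing of a cut with about $\log T$ bits. But the nodes of $S^c$ collectively know when they sent a unit into $S$. If it returns after $\ell$ slots, its arrival time can be described with about $\log\ell$ bits. This gives the second bound, which is proved in Appendix C.

**Proposition 4.** *Let $\eta\le1/25$. For every tuple in $\mathcal C(U)$ and every $\epsilon>0$, there is a plan $\pi$ such that*

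$$
R(S)\le(1+6\eta)\Psi_S(\pi)+\epsilon\qquad\text{for all cuts }S. \tag{9}
$$

## V. Capacity Results and Examples

### A. The Capacity Region

Let $\mathcal R(U)$ be the closure of the set of rate tuples for which some plan satisfies $R(S)\le\Psi_S(\pi)$ for all cuts $S$.

**Theorem 5.** *For every network, terminal set and $U\le L/2$ with $\eta\le1/25$,*

$$
(1-11\eta)\,\mathcal R(U)\ \subseteq\ \mathcal C(U)\ \subseteq\ (1+6\eta)\,\mathcal R(U). \tag{10}
$$

*Proof.* Take a tuple with $R(S)\le\Psi_S(\pi)$ for all cuts. If its sum exceeded $B/T$, we could scale it to have sum $B/T$. Proposition 2 would then give the sum-rate $(1-11\eta)B/T$, contradicting (8). So its sum is at most $B/T$, and Proposition 2 gives the first inclusion.

For a tuple in $\mathcal C(U)$, Proposition 4 shows that the rates $\max\{R_v-\epsilon,0\}/(1+6\eta)$ lie in $\mathcal R(U)$. Letting $\epsilon\to0$ gives the second inclusion. ∎

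For example, consider bounded-degree networks with $N$ nodes, all of them terminals, and a common delay $d$. The two sides of (10) agree to first order whenever both $d$ and $Nd/U$ grow faster than every power of $\log(Nd)$. This range includes a single unit in the whole network as well as many units on every link.

### B. The Role of Tours

**Corollary 6.** *Consider a sequence of single-source networks with $T\to\infty$ and $\log(2D/L)=o(\log T)$. For arbitrary delays,*

$$
(1-o(1))\frac{U\log T}{L}\ \le\ C\ \le\ (1+o(1))\frac{U\log T}{L_{\rm HK}}. \tag{11}
$$

*If also $\eta\to0$ and $\log T\le(1+o(1))\log d$, then $C\sim(U/L_{\rm HK})\log T$.*

*Proof.* Propositions 1 and 3 give (11). For the last claim, let $x$ solve (3). Give weight $Ud_ex_e/L_{\rm HK}$ to the circuit of period $2d_e$ that shuttles across link $e$. These weights sum to $U$, and every cut has value at least $(U/L_{\rm HK})\log\min\{d,T\}$. Now apply Theorem 5. ∎

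The last claim applies to any fixed network, with $U$ fixed, as all its delays are scaled up. Hence, in the regime of (11), the supremum of the asymptotic gain of coding over the single tour equals the integrality gap of the Held–Karp relaxation for the metric travelling salesman problem.

This gap is at most $3/2$. The standard example showing that it is at least $4/3$ is the *theta graph*, in which two nodes are joined by three paths with $j$ interior nodes each. With unit delays and all nodes as terminals, it has $L=4j+2$ and $L_{\rm HK}\le3j+3$.

The lower end of (11) is attained as well. Let $G_0$ be a connected graph with $h\ge2$ nodes, and let $\tau$ be the least number of hops in a closed walk through all of them. The *necklace* of $G_0$ consists of a ring of $kh$ nodes, where $k\ge3$, together with $k$ copies of $G_0$. Every $h$th ring node is identified with one node of its own copy. All links have delay $d\ge1$, all nodes are terminals, and the source is a ring node outside the copies. Thus $L=dk(h+\tau)$.

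**Proposition 7.** *There is an absolute constant $c$ such that every necklace with $U=1$ satisfies*

$$
C\le\frac{\log k+c\log(hd)}{L}. \tag{12}
$$

The proof is in Appendix D. By Proposition 1, the single tour is therefore asymptotically optimal on necklaces with $U=1$ and $\log(hd)=o(\log k)$.

As an example, let $G_0$ be a fixed theta graph with $j\ge2$. The necklace has $L/L_{\rm HK}\ge(7j+4)/(6j+5)>1$. Let $k$ and $d$ grow so that $\log\log k=o(\log d)$ and $\log d=o(\log k)$. Then Proposition 7 and Corollary 6 give

$$
C\sim\frac{U\log T}{L}\quad\text{for }U=1,\qquad\qquad C\sim\frac{U\log T}{L_{\rm HK}}\quad\text{for }U=k.
$$

So the same network is governed by the shortest tour or by its linear relaxation, depending on the energy available. Both cases fall under Theorem 5.

### C. Computational Hardness

**Theorem 8.** *There is an $\epsilon>0$ such that approximating $C$ within a factor $1+\epsilon$ is NP-hard. This holds for networks with one source, one energy unit, unit delays and degrees at most five, in which all nodes are terminals.*

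*Proof.* There is an $\epsilon_0>0$ such that approximating $\tau$ within a factor $1+\epsilon_0$ is NP-hard for connected cubic graphs [15]. Given such a graph, form its necklace with $d=1$ and $k=h^m$, where $m$ is a constant. This network has polynomial size and degrees at most five.

Proposition 1 with $J=\lceil L/\log L\rceil$ and Proposition 7 give

$$
C=\frac{\log k}{k(h+\tau)}\Big(1+O\Big(\frac{\log m}{m}\Big)\Big),
$$

uniformly in $G_0$. For small $\epsilon$ and sufficiently large $m$, an estimate of $C$ within a factor $1+\epsilon$ thus determines $h+\tau$ with relative error at most $2\epsilon$. Since $\tau\ge h$, it determines $\tau$ with relative error at most $4\epsilon$. It remains to choose $\epsilon$ small compared with $\epsilon_0$. ∎

## VI. Conclusion

In a sparse network with long links and scarce, reusable energy, the multicast capacity region is determined to first order by the durations of the excursions that the energy makes across cuts. Average energy flows are not enough to determine it. Energy conservation also makes single-source multicast capacity hard to approximate, although it is a minimum cut when energy is unlimited.

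For general sparse networks with short links and one source, our bounds leave an asymptotic factor of at most $3/2$, and we have not proved that (4) remains exact there. Dense networks, in which the choice of link also carries substantial information, remain open, as do networks with energy losses.

## Appendix A: Proof of Proposition 2

Since $\eta\le1/25$, we have $d,T\ge B^{25}$. Since $\mathcal C(U)$ is closed, we may assume that $\pi$ has rational weights.

A *random trajectory* of a plan follows circuit $W$ with probability $\pi_W/U$, starting at a uniformly chosen phase. With the remaining probability, it stays idle.

### 1) Removing congestion

**Lemma 9.** *There is a plan $\pi'$ with rational weights and the following properties.*

*(i) For every cut, $\Psi_S(\pi')\ge(1-\eta-6/B)\min\{\Psi_S(\pi),B/T\}$.*

*(ii) Among $U$ random trajectories of $\pi'$, the expected number that depart on a given link during a given interval of $T$ slots is at most $20B^4$.*

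*Proof.* We cut the circuits into pieces and reassemble the pieces at random.

*Trips.* Call $\pi_WT/|W|$ the *frequency* of $W$. It is the number of traversals of $W$ per $T$ slots. Repeat each circuit so that its period is a multiple of $T$, and divide the period into intervals of $T$ slots. The hops that depart in one interval, if there are any, form an open walk called a *trip*, which inherits the frequency of the circuit.

Replace the trips by identical copies so that all have frequency $1/\nu$, for some integer $\nu$. There are then at most $U\nu$ trips, and their total duration is at most $UT\nu$.

*Pieces.* For a set $\mathcal Z$ of nodes, split every trip at each interior visit to $\mathcal Z$, discarding the waiting time there. Regard the resulting *pieces* as the edges of a multigraph $\mathcal G(\mathcal Z)$ on $\mathcal Z\cup\{*\}$, with loops allowed. An end created by splitting at $z$ is attached to $z$. An original end of a trip is attached to the extra vertex $*$.

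Choose $\mathcal Z$ maximal such that $\mathcal G(\mathcal Z)$ is $2B^4\nu$-edge-connected. The empty set qualifies trivially.

Every node $v\notin\mathcal Z$ is interior to fewer than $B^4\nu$ pieces. Otherwise, splitting at $v$ would join $v$ to the old vertices by at least $2B^4\nu$ edges. Splitting cannot reduce the size of an edge cut that separates old vertices, so this would contradict maximality.

A piece that has several hops and uses link $e$ has an endpoint of $e$ in its interior. Hence at most $2B^4\nu$ such pieces use $e$.

The one-hop pieces on $e$ fall into at most four classes of parallel edges, according to which ends are attached to $*$. Reduce any class with more than $2B^4\nu$ members to exactly that size. This preserves $2B^4\nu$-edge-connectivity. Now every link is used by at most $10B^4\nu$ pieces.

*Reassembly.* By the theorem of Nash-Williams and Tutte [16], a $2m$-edge-connected multigraph has $m$ edge-disjoint spanning trees. Choose one of $B^4\nu$ such trees uniformly at random. Independently, *sample* each piece with probability $1/(B^3\nu)$.

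Take the disjoint union of the tree and the sampled pieces. Make all degrees even by duplicating each tree edge that has an odd number of odd-degree vertices on either side. This is a parity correction as in Christofides' algorithm [17]. Take an Euler circuit of the result and break it at every passage through $*$.

This gives open walks in the network. Turn each of them into a circuit by following it forward and backward, waiting $\lceil T/B\rceil$ slots at each end. An outcome of probability $P$ contributes each of its circuits with frequency $B^3P/2$.

Counting both directions, each piece is traversed with frequency $1/\nu$ as a sampled piece. It is traversed with frequency at most $2/(B\nu)$ as a tree edge. The number of open walks in an outcome is half the degree of $*$. So the total weight of the new circuits is at most

$$
\frac1T\Big(1+\frac2B\Big)\big(UT+U\lceil T/B\rceil\big)\le\Big(1+\frac2B\Big)^2U.
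$$

Dividing all weights by $(1+2/B)^2$ gives the plan $\pi'$.

*Property (ii).* In either direction of traversal, the departures of a piece on a given link lie within $T$ consecutive slots. They therefore meet a given interval of $T$ slots for at most $2T$ phases. The pieces that use the link have total frequency at most $10B^4$ in $\pi'$. This gives (ii).

*Property (i).* Suppose first that the retained pieces contain at least $B^2\nu$ hops across $\delta S$. Each excursion has two such hops and contributes at least one bit to (4). Hence

$$
\Psi_S(\pi')\ge\frac{B^2}{2T(1+2/B)^2}\ge\frac BT .
$$

Suppose instead that there are fewer than $B^2\nu$ such hops. Then no class on a link of $\delta S$ was reduced, so every original crossing hop is retained. Fix one of them, and condition on its piece being sampled. With probability at least $1-1/B-1/B^2\ge1-2/B$, no other sampled piece and no tree edge crosses $\delta S$.

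On this event, follow the new open walk from the chosen hop into $S$. There are two possibilities.

- The walk crosses back within the same piece. Then the excursion has its original duration.
- The walk stays in $S$ until its end. Then the excursion includes a wait of at least $T/B$ slots.

By (5), in both cases, and in both directions of traversal, $\log\min\{\ell,T\}$ is at least $1-\eta$ times its original value.

In either plan, $T\Psi_S$ is half the frequency-weighted sum of these logarithms over the crossing hops. Therefore

$$
\Psi_S(\pi')\ge\frac{(1-\eta)(1-2/B)}{(1+2/B)^2}\,\Psi_S(\pi),
$$

which proves (i). ∎

### 2) Code construction

Let $Q=B^6$ and $n_0=T\lceil BD/T\rceil$. Draw $U$ independent random trajectories of $\pi'$, and keep the hops that depart in $[0,n_0-1]$. We call the result a *schedule*, and divide it into frames of $T$ slots. A schedule is *admissible* if at most $Q$ distinct units depart on any link in any frame.

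There are at most $BD^2$ pairs of a link and a frame. A sum $X$ of independent indicators satisfies the Chernoff bound $\Pr[X\ge Q]\le2^{-Q}$ when $Q\ge6\,\mathbb E X$. By Lemma 9(ii), conditionally on the trajectory of any one unit, the schedule is therefore admissible with probability at least

$$
1-BD^22^{-Q}\ge1-1/B.
$$

Each scheduled hop from $S$ to $S^c$ ends an excursion of the underlying circuit. Let $V_S$ be the sum of $\log\min\{\ell,T\}$ over these hops. Since the phases are uniform, $\mathbb E V_S=n_0\Psi_S(\pi')$. Applying the conditional estimate to each unit's share of $V_S$ gives

$$
\mathbb E[V_S\mid\text{admissible}]\ge(1-1/B)\,n_0\Psi_S(\pi')\qquad\text{for every cut }S. \tag{13}
$$

Fix an admissible schedule, known to all nodes. For each link and frame, give distinct *colors* in $[0,Q-1]$ to the units that depart on that link in that frame.

### 3) Encoding

Consider one unit in frame $k\ge0$. Let its hops be scheduled to depart at times $kT+t_j$, where $0\le t_1<t_2<\dots<T$. Let $d_j$ be the delay of hop $j$, and let $\gamma_j$ be the color of the unit on that link.

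Set $g_1=T$. For $j\ge2$, let $g_j$ be the larger of $\min\{d_j,T\}$ and the largest power of two that divides an integer in $[t_{j-1}+1,t_j]$. The capped delays sum to at most $2T$, and each power of two contributes at most $T$ in total. Hence

$$
\sum_jg_j\le T(\log T+4)\le BT. \tag{14}
$$

The sender of hop $j$ has an input symbol $Z_j\in[0,\lceil g_j/B^8\rceil-1]$. Let $F=\lceil(1+3/B)T\rceil$. The hop actually departs at time $kF+s_j$, where

$$
s_j=Q\Big\lceil\frac{(1+1/B)\,t_j}{Q}\Big\rceil+Q\,(Z_1+\dots+Z_j)+\gamma_j. \tag{15}
$$

By (14), the middle term is at most $T/B$. Since also $2Q\le T/B$,

$$
t_j\le s_j\le t_j+3T/B<F. \tag{16}
$$

Every unit arrives before it is needed again. Within a frame, this holds because

$$
s_{j+1}-s_j\ge(1+1/B)d_j-2Q\ge d_j.
$$

Between frames, it follows from (16) and $F-T\ge3T/B$. Units on the same link never depart in the same slot, because they differ in frame or in color.

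After the last frame, all units arrive within $D$ slots. They can then be moved to any prescribed positions in $2(D+U)$ further slots. To do so, gather them at the root of a spanning tree and send them out again, without intermediate stops and with distinct arrival and departure slots at the root. In total, one schedule takes at most

$$
(1+4/B)n_0+5D\le(1+9/B)n_0 \tag{17}
$$

slots.

### 4) Decoding

From an arrival time and the delay of the link, a node recovers the departure time. By (16) this gives $k$ and $s_j$. The residue of $s_j$ modulo $Q$ identifies the unit. Counting earlier arrivals of that unit on the same link identifies $j$.

The node thus learns $Z_1+\dots+Z_j$. Together with its own input symbol, this is all it needs to compute the next departure time. Hence (15) can be implemented from local observations.

### 5) Analysis

Let $X(S)$ denote the input symbols of the nodes in $S$, and let $Y(S)$ denote the arrival times they observe. Take all input symbols independent and uniform.

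Consider a hop $j$ from $S$ to $S^c$. Let $i$ be the smallest index such that hops $i,\dots,j$ of the same unit and frame all depart from $S$. If $i>1$, the sender of hop $i-1$ lies in $S^c$ and knows $Z_1+\dots+Z_{i-1}$. In either case, $X(S^c)$ and $Y(S^c)$ determine $Z_i+\dots+Z_j$.

These sums involve disjoint sets of input symbols from $X(S)$. They are therefore independent of one another and of $X(S^c)$. Each has entropy at least

$$
\max_{i\le a\le j}H(Z_a)\ \ge\ \max_{i\le a\le j}\log g_a-8\log B.
$$

If $i=1$, then $g_1=T$ is among these terms. If $i>1$, the excursion has duration $\ell=(t_j-t_{i-1})+d_j$. Any $y$ consecutive integers include a multiple of a power of two that exceeds $y/2$, so

$$
\max_{i\le a\le j}g_a\ \ge\ \max\Big\{\frac{t_j-t_{i-1}}2,\ \min\{d_j,T\}\Big\}\ \ge\ \frac{\min\{\ell,T\}}3 .
$$

With (5), this yields

$$
H\big(Y(S^c)\mid X(S^c)\big)\ge(1-9\eta)V_S. \tag{18}
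$$

Now concatenate all admissible schedules, repeating each in proportion to its probability, and return the units to their starting positions. This block is one use of a memoryless deterministic network.

For such a network, the following holds [9, Theorem 1 with $\hat Y=Y$]. With independent inputs, all terminals can decode all messages reliably if

$$
R(S)<H\big(Y(S^c)\mid X(S^c)\big)
$$

for every nonempty $S$ whose complement contains a terminal. Here rates are measured per use of the network.

To make all these entropies positive, append to the block a phase in which each node sends one bit to each neighbor. Repeating the schedules makes the duration of this phase negligible.

By (13), (17), (18) and Lemma 9(i), the entropy per slot across each cut is then, in the limit, at least $\min\{\Psi_S(\pi),B/T\}$ times

$$
\frac{(1-9\eta)(1-1/B)(1-\eta-6/B)}{1+9/B}\ \ge\ 1-10\eta-\frac{16}B\ >\ 1-11\eta .
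$$

This proves (6). ∎

## Appendix B: Proof of Proposition 3

Take a sequence of codes with vanishing error probability. For a cut $S$, let $X_S$ be the array of symbols sent from $S$ to $S^c$ in $n$ slots. Everything observed in $S^c$ is a function of $X_S$ and of the messages $M_{S^c}$ that originate in $S^c$. Fano's inequality therefore gives

$$
nR(S)\le H(X_S\mid M_{S^c})+o(n). \tag{19}
$$

We also use the following inequality, valid for all $A\ge1$:

$$
H(q)\le q\log\frac{\mathrm e}q\le q\log A+\frac{\log\mathrm e}{A}. \tag{20}
$$

Let $p_e$ be the expected number of units sent on link $e$ per slot, counting both directions. Pass to a subsequence along which these numbers converge. Each hop on $e$ occupies a unit for $d_e$ slots, so $\sum_ed_ep_e\le U$ in the limit.

The numbers of units sent across a cut in the two directions differ by at most $U$. Applying (20) to each entry of $X_S$, we obtain

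$$
R(S)\le\frac12\sum_{e\in\delta S}\Big(p_e\log A+\frac{2\log\mathrm e}A\Big). \tag{21}
$$

Suppose that there is one source, with rate $R>0$. For every cut, either $S$ or $S^c$ contains the source. So the terms in parentheses, divided by $R$, are feasible in (3). It follows that

$$
RL_{\rm HK}\le U\log A+\frac{2D\log\mathrm e}A .
$$

The choice $A=2D/U$ gives (7). With several sources, one side of every cut holds at least half of the sum-rate, and the same argument applies with $R$ equal to that half. ∎

## Appendix C: Proof of Proposition 4

It suffices to treat an achievable tuple. Fix a code of length $n$. For the analysis, label the units, and let each node spend those with the smallest labels first, in a fixed order of its links.

Each unit then has a trajectory determined by the messages. Extend it to a circuit of period $n+2D$ by completing its last hop, returning to its initial node and waiting. Let $\pi_W$ be the expected number of units whose circuit is $W$. This defines a plan $\pi$ that does not depend on the cut.

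Fix a cut $S$. Call an excursion into $S$ *complete* if its first and last hops both depart during the $n$ slots. Call it *short* if, in addition, $\ell\le T$. All but at most $2U$ of the code's hops across $\delta S$ belong to complete excursions.

We describe $X_S$ in two parts.

1. A binary array with $n|\delta S|$ entries marks the hops from $S$ to $S^c$ that do not end short excursions.
2. A string contains one codeword for each hop from $S^c$ to $S$, ordered by departure time and then by link. If the hop starts a short excursion, the codeword gives its duration $\ell$ and its return link. Otherwise the codeword is a single bit.

Since $\sum_{\ell\le T}1/\ell\le B$, Kraft's inequality provides such a prefix code with length at most $\log(4B|\delta S|\ell)$ for a short excursion.

Given $M_{S^c}$ and the array, we can simulate all nodes of $S^c$ slot by slot, reading one codeword whenever a unit is sent into $S$. Every arrival from $S$ is either marked in the array or announced by an earlier codeword. The simulation thus recovers $X_S$. It also determines where the string ends, so the possible strings are prefix-free given $M_{S^c}$ and the array.

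Consequently, $H(X_S\mid M_{S^c})$ is at most the entropy of the array plus the expected length of the string. We bound the former by (20) with $A=TB^2$.

Suppose that $|\delta S|\le B^3$. A short excursion then costs at most $\log\ell+5\log B$ bits. Any other complete excursion costs $1+\log T+2\log B$ bits. The remaining hops cost $o(n)$ bits in total. From (5) and (19),

$$
R(S)\le(1+5\eta)\Psi_S(\pi)+\frac{2|\delta S|}{TB^2}+o(1). \tag{22}
$$

If $|\delta S|>B^3$, the second term on the right exceeds $B/T$. So (22) holds in that case too, by (8).

Finally, for every link $e$, add to $\pi$ the circuit of period $2d_e$ that shuttles across $e$, with weight $4d_e/(TB^2)$. This raises the value of each cut by at least $2|\delta S|/(TB^2)$. The added weight is $4D/(TB^2)\le U/B$. Dividing all weights by $1+1/B$ therefore gives a plan $\tilde\pi$ with

$$
R(S)\le(1+5\eta)(1+1/B)\Psi_S(\tilde\pi)+o(1)\le(1+6\eta)\Psi_S(\tilde\pi)+o(1)
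$$

for every cut. There are finitely many cuts, so (9) follows for large $n$. ∎

## Appendix D: Proof of Proposition 7

Start the unit at the source. A *stay* begins whenever the unit arrives at a copy of $G_0$ other than the one it visited last. It ends when the next stay begins.

A completed stay contains at least $h$ hops on the ring. Its hops inside the copy form a closed walk. Suppose that this walk visits $j$ distinct nodes. Since $G_0$ is connected, the walk can be extended to all $h$ nodes with $2(h-j)$ more hops. It therefore has at least $\tau-2(h-j)$ hops. As $\tau\ge h\ge j$, the stay lasts at least

$$
d\,(2j+\tau-h)\ \ge\ j\,d\,\frac{h+\tau}h
$$

slots.

Call an arrival at a node of a copy *fresh* if it is the first arrival at that node in the current stay. By the last display, the total number of fresh arrivals in $n$ slots is at most

$$
\frac{nh}{d(h+\tau)}+h. \tag{23}
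$$

Describe the observations of each node of a copy as follows. First give the number of its arrivals, using $o(n)$ bits. Then, for each arrival, give the incoming link, whether the arrival is fresh, and the gap $g$ since the previous arrival at that node, or since time zero.

For an integer $m$, a gap can be encoded in at most $\log m+2+g/m$ bits, by writing its quotient by $m$ in unary and its remainder in binary. Use $m=khd$ for fresh arrivals and $m=hd$ for the others.

Sum the description lengths over all $kh$ nodes of the copies. There are three contributions.

- Each fresh arrival contributes $\log k$ bits.
- Each arrival, fresh or not, contributes a further $O(\log(hd))$ bits. There are at most $n/d$ arrivals.
- The terms $g/m$ contribute at most $2n/d$ bits. Indeed, all gaps sum to at most $khn$. The gaps of the arrivals that are not fresh lie within stays at the node's own copy, so they sum to at most $hn$.

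Each of the $kh$ nodes decodes the message. For any achievable rate $R$, Fano's inequality and (23) therefore give

$$
kh\,R\le\frac{h\log k}{d(h+\tau)}+O\Big(\frac{\log(hd)}d\Big).
$$

Since $h+\tau\le3h$ and $L=dk(h+\tau)$, this proves (12). ∎
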